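# Semicoercivity and Typical Uniform Perturbations of Convex Functionals

Claude

*Autonomous unpublished manuscript*

Let Φ be a proper convex lower semicontinuous functional on a Banach space or, more generally, on a Pták space. We prove that Φ is semicoercive if and only if the set of its convex lower semicontinuous uniform perturbations which have a minimizer is not σ-porous, in which case the complement of this set is σ-porous. All small perturbations of this kind have a minimizer exactly when Φ has weakly compact sublevel sets modulo a closed subspace along which it is constant. This strengthens a theorem of Adly, Ernst and Théra and removes its reflexivity assumption. We also characterize stability of the existence of minimizers in an arbitrary locally convex space.

*Keywords:* convex analysis, semicoercive functional, uniform perturbation, barrier cone, porosity, weak compactness

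*2020 Mathematics Subject Classification:* 49J27, 49K40, 46A55, 54E52

## 1. Introduction

In what follows $X$ is a real Hausdorff locally convex space with dual $X^*$, and $\Gamma_0(X)$ is the class of proper convex lower semicontinuous functionals $\Phi:X\to\mathbb R\cup\{+\infty\}$. We write $[\Phi\le c]$ for the sublevel set $\{x:\Phi(x)\le c\}$.

A functional $\Phi\in\Gamma_0(X)$ is *semicoercive* if $\Phi=\overline\Phi\circ\pi$, where $\pi:X\to X/V$ is the quotient map by a closed subspace $V$ and all sublevel sets of $\overline\Phi$ are bounded. If these sets are weakly compact, we call $\Phi$ *compactly semicoercive*. The two notions agree in reflexive Banach spaces. The norm of a nonreflexive Banach space has the first property and not the second.

We measure perturbations by
$$d(\Phi,\Psi)=\inf\{\varepsilon\ge0:\ \Phi-\varepsilon\le\Psi\le\Phi+\varepsilon\},$$
and we put
$$\mathcal U(\Phi)=\{\Psi\in\Gamma_0(X): d(\Phi,\Psi)<\infty\},\qquad \mathcal M(\Phi)=\{\Psi\in\mathcal U(\Phi):\operatorname{argmin}\Psi\ne\emptyset\}.$$
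The space $(\mathcal U(\Phi),d)$ of *uniform perturbations* of $\Phi$ is a complete metric space.

Adly, Ernst and Théra [1, Theorem 4.2] proved that, in a reflexive Banach space, $\Phi$ is semicoercive if and only if $\mathcal M(\Phi)$ is a neighbourhood of $\Phi$. They studied the analogous question for variational inequalities in [2]. Two other lines of work are close to ours.

The first derives weak compactness of sublevel sets from the existence of minimizers under *linear* perturbations; see Saint Raymond [11] for Banach spaces and Pérez-Aros and Thibault [10] for complete locally convex spaces. Linear perturbations are in general not uniform ones.

The second shows that most minimization problems are well posed. Beer and Lucchetti [3] did so for convex functionals on a Banach space with the epi-distance topology. Porosity results were obtained by Deville and Revalski [4] and Howlett and Zaslavski [5], among others; see the survey [6].

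We show that for the uniform metric the opposite behaviour also occurs, and that semicoercivity decides between the two. Our setting is that of Pták spaces, which include all Banach spaces and all Fréchet spaces. In such a space, by Theorem 4.2, every $\Phi\in\Gamma_0(X)$ falls into exactly one of three cases.

1. $\Phi$ is not semicoercive. Then $\mathcal M(\Phi)$ is σ-porous.
2. $\Phi$ is semicoercive but not compactly so. Then $\mathcal U(\Phi)\setminus\mathcal M(\Phi)$ is σ-porous and dense.
3. $\Phi$ is compactly semicoercive. Then $\mathcal M(\Phi)=\mathcal U(\Phi)$.

Thus semicoercivity follows without reflexivity, and from a much weaker hypothesis than in [1]: a set of solvable problems which is not σ-porous replaces a whole ball of them. The main new point is the generic *nonexistence* of minimizers in the first case, which to our knowledge has not been proved before even for Hilbert spaces. A dense set of solvable problems would not suffice. Indeed, $\mathcal M(\Phi)$ is dense whenever $\Phi$ is bounded below, since $\max\{\Psi,\inf\Psi+r\}$ has a minimizer for every $r>0$.

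Section 2 lists the classical theorems we use and proves three lemmas on sublevel sets. Section 3 contains the geometric step, a theorem on barrier cones. Section 4 proves the main result and a stability criterion valid in every locally convex space (Theorem 4.5). Section 5 discusses the sharpness of the hypotheses and the nonconvex case.

## 2. Background and preliminary results

For a continuous seminorm $p$ on $X$, let $U_p^\circ=\{f\in X^*:|f|\le p\}$. The space $X$ is a *Pták space* (or is *B-complete*) if a linear subspace $F$ of $X^*$ is weak\* closed whenever all the sets $F\cap U_p^\circ$ are weak\* closed. We use the following known results.

**(F1)** Every Fréchet space $E$ is a Pták space, and so is $E^*$ with the Mackey topology $\tau(E^*,E)$. The quotient of a Pták space by a closed subspace is complete [12, IV.8].

**(F2)** (James [7]) A nonempty bounded closed convex subset of a complete locally convex space is weakly compact if every continuous linear functional attains its infimum on it.

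**(F3)** (De Wilde; see [8, §35]) A linear map with closed graph from a Banach space into a webbed locally convex space is continuous. Hausdorff quotients of webbed spaces are webbed. Examples of webbed spaces are Fréchet spaces, LF-spaces and $\mathcal D'(\Omega)$.

Fact (F3) is needed only for the last assertion of Theorem 4.5.

Let $B(u,\rho)$ denote an open ball in a metric space $\mathcal U$. A set $\mathcal P\subset\mathcal U$ is *porous* if there are $\lambda,\rho_0>0$ such that, for all $u\in\mathcal U$ and $\rho\in(0,\rho_0]$, the set $B(u,\rho)\setminus\mathcal P$ contains a ball of radius $\lambda\rho$. A countable union of porous sets is *σ-porous*. Such a set is meagre.

The *barrier cone* of a nonempty closed convex set $K\subset X$ is
$$\mathcal B(K)=\{f\in X^*:\sup\nolimits_K f<\infty\}.$$

Let $\Psi\in\Gamma_0(X)$ be bounded below. By a *level set* of $\Psi$ we mean a set $[\Psi\le c]$ with $c>\inf\Psi$. Given $r>0$, we shall repeatedly choose $m$, $y$, $K$ such that
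$$m=\inf\Psi,\qquad \Psi(y)\le m+r,\qquad K=[\Psi\le m+2r]. \tag{1}$$
Every level set of $\Psi$ arises as such a $K$.

**Lemma 2.1.** *In the situation (1), the following hold.*

(i) *Every sublevel set of every member of $\mathcal U(\Psi)$ is contained in $y+t(K-y)$ for some $t\ge1$.*

(ii) *If $q:X\to\mathbb R\cup\{+\infty\}$ is positively homogeneous and $q\le r$ on $K-y$, then*
$$q(x-y)\le\Psi(x)-m+r,\quad\forall x\in X.$$

**Proof of Lemma 2.1.** If $\Psi(x)<\infty$ and $t\ge1+(\Psi(x)-m)/r$, convexity gives
$$\Psi\Big(y+\frac{x-y}{t}\Big)-m\le\Big(1-\frac1t\Big)r+\frac{\Psi(x)-m}{t}\le2r.$$
Hence $x-y\in t(K-y)$. This proves (i), because a sublevel set of a member of $\mathcal U(\Psi)$ lies in a sublevel set of $\Psi$. It also gives $q(x-y)\le tr$, and (ii) follows by taking the least admissible $t$. □

Let $\Phi\in\Gamma_0(X)$ be bounded below. By Lemma 2.1(i), all level sets of all members of $\mathcal U(\Phi)$ have the same barrier cone. We denote it by $\mathcal B(\Phi)$, and set
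$$V(\Phi)=\{v\in X: f(v)=0,\ \forall f\in\mathcal B(\Phi)\}.$$
Note that a semicoercive $\Phi$ is always bounded below. Indeed, $\overline\Phi\in\Gamma_0(X/V)$ has a continuous affine minorant, which is bounded on the sublevel sets of $\overline\Phi$.

**Lemma 2.2.** *Let $\Phi\in\Gamma_0(X)$ be bounded below, and let $\pi:X\to X/V(\Phi)$ be the quotient map.*

(i) *Every $\Psi\in\mathcal U(\Phi)$ has the form $\overline\Psi\circ\pi$, and $\Psi\mapsto\overline\Psi$ is an isometry of $\mathcal U(\Phi)$ onto $\mathcal U(\overline\Phi)$.*

(ii) *$\Phi$ is semicoercive if and only if $\mathcal B(\Phi)$ is a weak\* closed linear subspace. The subspace $V$ in the definition is then necessarily $V(\Phi)$.*

(iii) *If $\pi(K)$ is weakly compact for one level set $K$ of $\Phi$, then all members of $\mathcal U(\Phi)$ are compactly semicoercive.*

**Proof of Lemma 2.2.** (i) By the Hahn–Banach theorem, each level set $K$ of $\Psi$ satisfies
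$$K=\{x: f(x)\le\sup\nolimits_Kf,\ \forall f\in\mathcal B(\Phi)\}. \tag{2}$$
So the level sets of $\Psi$, and hence $\Psi$ itself, are invariant under translations by $V(\Phi)$. By the definition of the quotient topology, $\overline\Psi$ is lower semicontinuous exactly when $\overline\Psi\circ\pi$ is. The assertion follows.

(ii) Let $\Phi$ be semicoercive with respect to $V$, and let $K$ be a level set. Since $K+V=K$, every element of $\mathcal B(K)$ vanishes on $V$. Every element of $V^\perp$ factors through $X/V$, and so is bounded on $K$. Thus $\mathcal B(\Phi)=V^\perp$ and $V=V(\Phi)$.

Conversely, if $\mathcal B(\Phi)$ is a weak\* closed subspace, it equals $V(\Phi)^\perp=(X/V(\Phi))^*$. The image under $\pi$ of each level set is then weakly bounded, hence bounded.

(iii) By Lemma 2.1(i), each sublevel set of each $\overline\Psi$ is a closed convex subset of a homothetic image of $\pi(K)$. □

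Our perturbations are obtained by taking a maximum with an auxiliary convex functional. This device, with an affine functional, appears in [1, formula (36)].

**Lemma 2.3.** *In the situation (1), let $q$ be as in Lemma 2.1(ii). Let $h:X\to\mathbb R\cup\{+\infty\}$ be convex and lower semicontinuous, with*
$$h>0\ \text{ on }K,\qquad\inf\nolimits_Kh=0,\qquad h\le r+q(\cdot-y)\ \text{ on }X.$$
*Then $\Psi'=\max\{\Psi,\,m+2r+h\}$ belongs to $\Gamma_0(X)$, satisfies $\Psi\le\Psi'\le\Psi+4r$, and has no minimizer.*

**Proof of Lemma 2.3.** The upper bound follows from Lemma 2.1(ii), and it shows that the convex lower semicontinuous functional $\Psi'$ is proper. On $K$ we have $\Psi'=m+2r+h$, while outside $K$ we have $\Psi'\ge\Psi>m+2r$. So $\inf\Psi'=m+2r$, and this value is not attained. □

## 3. Barrier cones of unbounded closed convex sets

Part (i) of the next theorem is the source of the porosity estimate. It is essential there that $p$ depends only on the cone, since the same seminorm must serve for all level sets of all perturbations. Part (ii) extends [1, Theorem 3.1], which concerns unbounded, linearly bounded sets in reflexive spaces.

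**Theorem 3.1.** *Let $X$ be a Pták space, and let $\mathcal B\subset X^*$ be a convex cone containing $0$ which is not a weak\* closed linear subspace. There is a continuous seminorm $p$ on $X$ such that, for every closed convex set $K$ with $0\in K$ and $\mathcal B(K)=\mathcal B$, the following hold.*

(i) *For every $\eta>0$ there is $f\in X^*$ with*
$$|f|\le\eta p,\qquad\sup\nolimits_Kf\le1,\qquad\inf\nolimits_Kf\le-1.$$

(ii) *Some element of $\mathcal B$ does not attain its infimum on $K$.*

Write $N(f)=\sup_K|f|$. The following lemma is a Baire category version of the inductive construction in [1, Section 3].

**Lemma 3.2.** *Let $0\in K\subset X$ and let $p$ be a continuous seminorm. Suppose that for every $\eta>0$ there is $g\in X^*$ with $|g|\le\eta p$ and $N(g)=1$. Then there is $f\in X^*$ with $N(f)=1$ and $|f(x)|<1$ for all $x\in K$.*

**Proof of Lemma 3.2.** Let $E\subset X^*$ be the dual of the seminormed space $(X,p)$. It is a Banach space under $\|f\|_p=\sup_{p(x)\le1}|f(x)|$. The functional $N$ is lower semicontinuous on $E$, so $P=\{f\in E:N(f)\le1\}$ is a nonempty complete metric space. For $n\ge1$ the seminorm
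$$N_n(f)=\sup\{|f(x)|:x\in K,\ p(x)\le n\}$$
is at most $n\|f\|_p$. Therefore
$$G_n=\{f\in P:\ N_n(f)<1,\ N(f)>1-1/n\}$$
is open in $P$.

To see that $G_n$ is dense, take $f\in P$, $t\in(0,1)$ and $0<\eta<(1-t)/(2n)$, and let $g$ be given by the hypothesis. The continuous function $s\mapsto N(tf+sg)$ is at most $t$ at $s=0$ and at least $2-t$ at $s=2$. So it equals $1$ at some $s\in(0,2)$. For $f'=tf+sg$ we have $N_n(f')\le t+2n\eta<1$, whence $f'\in G_n$. Moreover
$$\|f'-f\|_p\le(1-t)(\|f\|_p+1),$$
which tends to $0$ as $t\to1$.

By Baire's theorem $\bigcap_nG_n\neq\emptyset$, and any element of this set has the required properties. □

**Proof of Theorem 3.1.** Suppose first that $\mathcal B$ is not a linear subspace. Choose $f_0\in\mathcal B$ with $-f_0\notin\mathcal B$, and let $p=|f_0|$. For each admissible $K$ we have $\sup_Kf_0<\infty$ and $\inf_Kf_0=-\infty$. So (i) holds with a small positive multiple of $f_0$, and (ii) holds with $f_0$.

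Suppose now that $\mathcal B$ is a linear subspace which is not weak\* closed. As $X$ is a Pták space, there is a continuous seminorm $p$ such that $\mathcal B\cap U_p^\circ$ is not weak\* closed. Let $K$ be admissible. Since $\mathcal B$ is linear, $\mathcal B=\{f:N(f)<\infty\}$. If $N$ were bounded by some constant $C$ on $\mathcal B\cap U_p^\circ$, then
$$\mathcal B\cap U_p^\circ=\{f\in U_p^\circ:|f(x)|\le C,\ \forall x\in K\}$$
would be weak\* closed. Hence for each $\eta>0$ there is $g_0\in\mathcal B\cap U_p^\circ$ with $N(g_0)\ge1/\eta$.

The functional $g=g_0/N(g_0)$ satisfies $|g|\le\eta p$ and $N(g)=1$, so one of $\pm g$ satisfies (i). Lemma 3.2 now applies and yields a functional $f$. One of $\pm f$ has infimum $-1$ on $K$ and does not attain it, which proves (ii). □

## 4. The main result

We first describe the perturbations in each of the possible situations.

**Theorem 4.1.** *Let $X$ be a Pták space and let $\Phi\in\Gamma_0(X)$ be bounded below.*

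(a) *If $\Phi$ is not semicoercive, there is a continuous seminorm $p$ such that every $\Psi\in\mathcal U(\Phi)$ outside a σ-porous set satisfies*
$$\inf_{p(x)\le n}\Psi(x)>\inf_X\Psi,\quad\forall n\ge1. \tag{3}$$
*Such a $\Psi$ has no minimizer, and $p(x_k)\to\infty$ along each of its minimizing sequences.*

(b) *If $\Phi$ is semicoercive, then for every $\Psi\in\mathcal U(\Phi)$ outside a σ-porous set, $\overline\Psi$ has a unique minimizer in $X/V(\Phi)$, to which all its minimizing nets converge.*

(c) *If $\Phi$ is not compactly semicoercive, then for every $\varepsilon>0$ there are $f\in X^*$ and a convex increasing function $\omega:\mathbb R\to\mathbb R$ such that $\Psi=\max\{\Phi,\omega\circ f\}$ satisfies $\Phi\le\Psi\le\Phi+\varepsilon$ and has no minimizer.*

The characterization follows quickly from this.

**Theorem 4.2 (Main Result).** *Let $X$ be a Pták space, for instance a Banach or a Fréchet space, and let $\Phi\in\Gamma_0(X)$.*

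**(A)** *The following are equivalent:*

(i) *$\Phi$ is semicoercive;*

(ii) *$\mathcal U(\Phi)\setminus\mathcal M(\Phi)$ is σ-porous in $\mathcal U(\Phi)$;*

(iii) *$\mathcal M(\Phi)$ is not σ-porous in $\mathcal U(\Phi)$.*

**(B)** *The following are equivalent:*

(i) *$\Phi$ is compactly semicoercive;*

(ii) *$\mathcal M(\Phi)=\mathcal U(\Phi)$;*

(iii) *$\mathcal M(\Phi)$ has nonempty interior in $\mathcal U(\Phi)$;*

(iv) *$\Phi$ is bounded below and, for some $\varepsilon>0$, every functional $\max\{\Phi,\omega\circ f\}$ within distance $\varepsilon$ of $\Phi$, with $f\in X^*$ and $\omega:\mathbb R\to\mathbb R$ convex and increasing, has a minimizer.*

**Proof of Theorem 4.2.** (A) Theorem 4.1(b) gives (i)⇒(ii), and Baire's theorem gives (ii)⇒(iii). If (iii) holds, then $\mathcal M(\Phi)\ne\emptyset$, so $\Phi$ is bounded below and Theorem 4.1(a) gives (i).

(B) Assume (i). By Lemma 2.2(iii) every $\overline\Psi$ has weakly compact sublevel sets, which gives (ii). Clearly (ii) implies (iii) and (iv). Theorem 4.1(c) gives (iv)⇒(i). Finally, an interior point $\Psi$ of $\mathcal M(\Phi)$ satisfies (iv) in place of $\Phi$, so it is compactly semicoercive. By Lemma 2.2(iii), so is $\Phi\in\mathcal U(\Psi)$. □

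In a reflexive Banach space, part (B) contains the theorem of [1]. By (F1) and the Banach–Alaoglu theorem, it also shows that the equivalence of [1] holds on every dual Banach space, such as $L^\infty$, provided the functionals are weak\* lower semicontinuous and $V$ is weak\* closed.

**Proof of Theorem 4.1.**

**Case (a).** By Lemma 2.2(ii), Theorem 3.1 applies to the cone $\mathcal B(\Phi)$. Let $p$ be the seminorm it provides, and put
$$\mathcal A_n=\Big\{\Psi\in\mathcal U(\Phi):\ \inf_{p(x)\le n}\Psi(x)=\inf_X\Psi\Big\}.$$

**Lemma 4.3.** *For every $n\ge1$, every ball of radius $\rho>0$ in $\mathcal U(\Phi)$ contains a ball of radius $\rho/9$ disjoint from $\mathcal A_n$.*

**Proof of Lemma 4.3.** Let $\Psi$ be the centre of the ball, let $r=4\rho/9$, and choose $m,y,K$ as in (1). The set $K-y$ contains $0$ and has barrier cone $\mathcal B(\Phi)$. Theorem 3.1(i), with $\eta=1/(2n+2p(y))$, gives $f\in X^*$ such that
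$$\sup_{x\in K}f(x-y)\le1,\qquad\inf_{x\in K}f(x-y)\le-1,\qquad|f(x-y)|\le\tfrac12\ \text{ if }p(x)\le n. \tag{4}$$
Define
$$\Psi'(x)=\max\{\Psi(x),\ m+3r+rf(x-y)\}.$$
Lemma 2.1(ii) with $q=rf$ shows that $\Psi\le\Psi'\le\Psi+4r$. Since $\Psi\le m+2r$ on $K$, the second and third relations in (4) give
$$\inf_X\Psi'\le m+2r,\qquad\inf_{p(x)\le n}\Psi'(x)\ge m+\tfrac52r.$$
The two infima differ by at least $r/2$, and the same is true for $\Psi''=\Psi'-2r$. A perturbation of size less than $r/4$ cannot close this gap, so $B(\Psi'',r/4)$ is disjoint from $\mathcal A_n$. As $d(\Psi,\Psi'')\le2r$, this ball lies in $B(\Psi,9r/4)=B(\Psi,\rho)$. □

Thus $\bigcup_n\mathcal A_n$ is σ-porous, and (3) holds outside it. The last assertion of (a) is immediate from (3).

**Case (b).** We follow the usual scheme for porosity of ill-posed problems (compare [4, 6]), which is to create a sharp minimum at an almost minimizing point. Lemma 2.1 allows this to be done at finite uniform distance.

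By Lemma 2.2 and (F1), we may pass to $X/V(\Phi)$. We therefore assume that $X$ is complete and that $\Phi$ has bounded sublevel sets.

Let $y_0,K_0$ be as in (1) for the functional $\Phi$ and $r=1$. Let $\gamma:X\to[0,+\infty]$ be the gauge of the closed absolutely convex hull of $K_0-y_0$. It is even, sublinear and lower semicontinuous. Since that hull is bounded, each continuous seminorm is dominated by a multiple of $\gamma$. Lemma 2.1(ii) gives
$$\gamma(x-y_0)\le\Phi(x)-\inf\Phi+1,\quad\forall x\in X. \tag{5}$$
For $\Psi\in\mathcal U(\Phi)$ and $j\ge1$, put
$$\delta(\Psi)=\inf_{s>0}\ \sup\{\gamma(x-x'):\ x,x'\in[\Psi\le\inf\Psi+s]\},$$
$$\mathcal P_j=\{\Psi\in\mathcal U(\Phi):\ d(\Psi,\Phi)\le j,\ \delta(\Psi)>1/j\}.$$

**Lemma 4.4.** *Each set $\mathcal P_j$ is porous.*

**Proof of Lemma 4.4.** Let $\Psi\in\mathcal U(\Phi)$ and $0<\rho\le1$. If $d(\Psi,\Phi)>j+1$, the whole ball $B(\Psi,\rho)$ misses $\mathcal P_j$.

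Otherwise put $r=\rho/3$ and $L=4j+10$, and choose $m,y,K$ as in (1). On $K$ we have $\Phi-\inf\Phi\le2j+4$. By (5) and the triangle inequality, $\gamma\le L$ on $K-y$. Define
$$\Psi'(x)=\max\Big\{\Psi(x),\ m+r+\frac rL\,\gamma(x-y)\Big\}.$$
Then $\Psi'(y)=m+r$, and $\Psi\le\Psi'\le\Psi+2r$ by Lemma 2.1(ii).

Let $\alpha=r/(6jL)$ and $\Theta\in B(\Psi',\alpha)$. If $\Theta(x)\le\inf\Theta+\alpha$, then
$$m+r+\frac rL\,\gamma(x-y)\le\Psi'(x)\le\Theta(y)+2\alpha\le m+r+3\alpha,$$
so that $\gamma(x-y)\le1/(2j)$. Hence $\delta(\Theta)\le1/j$. The ball $B(\Psi',\alpha)$, of radius $\rho/(18jL)$, therefore lies in $B(\Psi,\rho)\setminus\mathcal P_j$. □

If $\Psi\notin\bigcup_j\mathcal P_j$, then $\delta(\Psi)=0$. The level sets of $\Psi$ then form a Cauchy filter base of closed sets. Its limit belongs to all of them, and so minimizes $\Psi$. Every minimizing net is eventually in each level set, and therefore converges to this limit. In particular the minimizer is unique.

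**Case (c).** Put $r=\varepsilon/4$ and choose $m,y,K$ as in (1) for $\Phi$. There is $f\in\mathcal B(\Phi)$ which does not attain its infimum on $K$. If $\Phi$ is not semicoercive, this follows from Lemma 2.2(ii) and Theorem 3.1(ii), applied to $K-y$. If $\Phi$ is semicoercive, then $\pi(K)$ is a bounded closed convex subset of the complete space $X/V(\Phi)$. It is not weakly compact, by Lemma 2.2(iii), so (F2) provides $f$.

After multiplying $f$ by a positive number, we may assume that $f\le1$ on $K-y$. The function $\ell(t)=\log(1+e^t)$ is convex and strictly increasing, and $0<\ell(t)\le1+\max\{t,0\}$. Put
$$\mu=\inf_{x\in K}\ell(f(x-y))\ge0,\qquad h(x)=r\big(\ell(f(x-y))-\mu\big). \tag{6}$$
Then $h>0$ on $K$ and $\inf_Kh=0$. Lemma 2.3, with $q=r\max\{f,0\}$, shows that $\max\{\Phi,m+2r+h\}$ has the required properties. This completes the proof of Theorem 4.1. □

The same method characterizes stability with no assumption on the locally convex space. When $\mathcal B(\Phi)$ is a linear subspace, let $w_\Phi$ denote the weak topology $\sigma(X,\mathcal B(\Phi))$, which need not be Hausdorff. Condition (iii) below is modelled on Šmulian's criterion for weak compactness [13].

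**Theorem 4.5.** *Let $X$ be any Hausdorff locally convex space, let $\Phi\in\Gamma_0(X)$ be bounded below, and let $K_0$ be a level set of $\Phi$. The following are equivalent:*

(i) *$\mathcal M(\Phi)$ is a neighbourhood of $\Phi$ in $\mathcal U(\Phi)$;*

(ii) *$\mathcal M(\Phi)=\mathcal U(\Phi)$;*

(iii) *$\mathcal B(\Phi)$ is a linear subspace, and every decreasing sequence of nonempty $w_\Phi$-closed convex subsets of $K_0$ has nonempty intersection.*

*If $X$ is webbed, these conditions imply that $\Phi$ is semicoercive.*

**Proof of Theorem 4.5.** The intersection property in (iii) passes to subsets and to homothetic images. By Lemma 2.1(i), it holds either for all level sets of all members of $\mathcal U(\Phi)$ or for none. These level sets are $w_\Phi$-closed by (2). Applying the property to the sets $[\Psi\le\inf\Psi+1/n]$ gives (iii)⇒(ii). The implication (ii)⇒(i) is trivial.

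Suppose that (iii) fails. Fix $r>0$ and choose $m,y,K$ as in (1) for $\Phi$. To show that (i) fails, it suffices to find $h$ and $q$ as in Lemma 2.3. If $\mathcal B(\Phi)$ is not a linear subspace, some $f\in\mathcal B(\Phi)$ is unbounded below on $K$, and the construction (6) applies.

Otherwise there is a decreasing sequence of nonempty $w_\Phi$-closed convex sets $C_n\subset K$ with empty intersection. Put
$$S=\{f\in\mathcal B(\Phi): f\le r\text{ on }K-K\},\qquad q(x)=\sup_{f\in S}f(x),$$
$$h_n(x)=\sup_{f\in S}\Big(f(x)-\sup_{C_n}f\Big),\qquad h=\sup_{n\ge1}\frac{h_n}{n}.$$
These functionals are convex and lower semicontinuous, and $q$ is sublinear with $q\le r$ on $K-K$. For $z\in C_n$ we have $0\le h_n(x)\le q(x-z)$. Consequently $h_n\le r$ on $K$, and $h\le r+q(\cdot-y)$ on $X$.

Since $\mathcal B(\Phi)$ is linear, each of its elements has a positive multiple in $S$. The separation theorem for $w_\Phi$ then shows that $h_n$ vanishes exactly on $C_n$. Hence $h>0$ everywhere, while $h\le r/n$ on $C_n$. So Lemma 2.3 applies, and (i)⇒(iii) is proved.

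Finally, let $X$ be webbed and assume (iii). After a translation we may suppose that $0\in K_0$. Let $(x_n)$ be a sequence in $K_0$. If $a_n\ge0$ and $\sum a_n\le1$, the partial sums $s_k$ of $\sum a_nx_n$ lie in $K_0$. By (iii), the $w_\Phi$-closed convex hulls of the tails of $(s_k)$ have a common point $x$. Each $f\in\mathcal B(\Phi)$ is bounded on $K_0$, so $(f(s_k))$ converges and
$$f(x)=\sum_na_nf(x_n),\quad\forall f\in\mathcal B(\Phi). \tag{7}$$
By linearity, (7) has a solution $x$ for every $a\in\ell^1$, and it is unique modulo $V(\Phi)$.

This defines a linear map $T:\ell^1\to X/V(\Phi)$. It is continuous for the Hausdorff topology $\sigma(X/V(\Phi),\mathcal B(\Phi))$, which is coarser than the quotient topology. So $T$ has closed graph, and it is continuous by (F3). Therefore the sequence $\pi(x_n)=Te_n$ is bounded. As $(x_n)$ was arbitrary, $\pi(K_0)$ is bounded, and $\Phi$ is semicoercive by Lemmas 2.1(i) and 2.2(i). □

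## 5. Concluding remarks

We first show that the hypotheses on the space and on the metric cannot simply be dropped. We use the following observation. If $\Phi$ is a norm and $\Psi$ is convex with $d(\Phi,\Psi)<\infty$, then
$$\Psi(x+v)-\Psi(x)\le\lim_{t\to\infty}\frac{\Psi(x+tv)-\Psi(x)}{t}=\Phi(v). \tag{8}$$

Among normed spaces, Theorem 4.2(A) holds exactly for the complete ones.

**Proposition 5.1.** *Let $X$ be a normed space. If $\mathcal M(\|\cdot\|)$ is residual in $\mathcal U(\|\cdot\|)$, then $X$ is complete.*

**Proof of Proposition 5.1.** By (8), extension by continuity identifies $\mathcal U(\|\cdot\|)$ isometrically with the corresponding space over the completion $\widehat X$. By Theorem 4.1(b), a residual set of its members have exactly one minimizer in $\widehat X$. For $z\in\widehat X$, the map $\Psi\mapsto\Psi(\cdot-z)$ is a surjective isometry of this space.

Baire's theorem therefore gives a $\Psi$ with a unique minimizer $x\in\widehat X$ such that both $\Psi$ and $\Psi(\cdot-z)$ have a minimizer in $X$. Then $x$ and $x+z$ belong to $X$, so $z\in X$. □

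**Example 5.2.** In a general space, $\mathcal M(\Phi)=\mathcal U(\Phi)$ does not imply semicoercivity. Let $X$ be a dense hyperplane of an infinite-dimensional Hilbert space $H$. Take $z\in H\setminus X$, let $Q$ be the orthogonal projection onto $z^\perp$, and put $\Phi(x)=\|Qx\|$ for $x\in X$.

The map $Q$ is a bijection of $X$ onto $z^\perp$. By (8), it carries each $\Psi\in\mathcal U(\Phi)$ to a continuous coercive convex functional on the Hilbert space $z^\perp$. So $\Psi$ has a minimizer. However, $\Phi$ vanishes only at $0$, and if $x_n\in X$ tends to $z$, then $x_n/\Phi(x_n)$ is an unbounded sequence in $[\Phi\le1]$. Thus $\Phi$ is not semicoercive.

Completeness alone is not enough either. Give $H$ its finest locally convex topology, which is complete and has only finite-dimensional bounded sets. The Hilbert norm is then not semicoercive, although by (8) all its uniform perturbations have minimizers.

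**Example 5.3.** Even in a Hilbert space, it does not suffice to test perturbations which also have a small Lipschitz constant. On $\mathbb R\times\ell^2$ consider the continuous norm
$$\Phi(t,x)=\max\Big\{|t|,\Big(\sum_nx_n^2/n^2\Big)^{1/2}\Big\},$$
which is not semicoercive. Let $\Psi\in\mathcal U(\Phi)$ be such that $\Psi-\Phi$ is $\varepsilon$-Lipschitz with $\varepsilon\le1/3$. We claim that the origin minimizes $\Psi$.

We may assume $\Psi(0,0)=0$, so that $\Psi\le\Phi$ by (8). Given $(t,x)$, put $s=\Phi(t,x)$ and choose $u\in\{s,-s\}$ with $|u-t|\le s$. Then $\Phi(u,0)=\Phi(u,\pm x)=s$, and
$$\Psi(t,x)\ge\Psi(u,x)-\varepsilon s\ge2\Psi(u,0)-\Psi(u,-x)-\varepsilon s\ge(1-3\varepsilon)s\ge0.$$

Lastly, [1, Section 5] asks which lower semicontinuous functionals, convex or not, have a stable minimum. When all lower semicontinuous uniform perturbations are allowed, the idea of Lemma 2.3 gives an elementary answer: some set $[\Phi\le c]$ with $c>\inf\Phi$ must be countably compact. Sufficiency is the classical Weierstrass argument.

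**Proposition 5.4.** *Let $\Phi$ be a lower semicontinuous functional on a topological space $T$, with $m=\inf\Phi$ finite. Let $\varepsilon>0$ and*
$$\kappa=\sup\{c\in\mathbb R:[\Phi\le c]\text{ is countably compact}\}.$$
*If $2\varepsilon<\kappa-m$, every lower semicontinuous $\Psi$ with $d(\Phi,\Psi)\le\varepsilon$ has a minimizer. If $2\varepsilon>\kappa-m$, some such $\Psi$ has none.*

**Proof of Proposition 5.4.** In the first case, the nonempty closed sets $[\Psi\le\inf\Psi+1/n]$ lie in $[\Phi\le m+2\varepsilon+1/n]$, which is countably compact for large $n$. So they have a common point.

In the second case, take $c$ with $\kappa<c<m+2\varepsilon$. There is a decreasing sequence of nonempty closed sets $F_n\subset[\Phi\le c]$ with empty intersection. The function $h=\sum_{n\ge1}2^{-n}\mathbf 1_{T\setminus F_n}$ is lower semicontinuous, takes values in $(0,1]$, and is at most $2^{-n}$ on $F_n$. Hence
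$$\Psi=\max\{\Phi,\ c+(m+2\varepsilon-c)h\}-\varepsilon$$
satisfies $d(\Phi,\Psi)\le\varepsilon$ and does not attain its infimum $c-\varepsilon$. □

For a Banach space with its norm topology or its weak topology, "countably compact" may be replaced here by "compact", in the second case by the Eberlein–Šmulian theorem [9, Section 2.8].

We do not know whether Theorem 4.2(A) holds in every complete webbed space. For such spaces Theorem 4.5 yields semicoercivity only when all small perturbations have minimizers.

## References

[1] S. Adly, E. Ernst, M. Théra: A characterization of convex and semicoercive functionals, J. Convex Anal. 8 (2001) 127–148.

[2] S. Adly, E. Ernst, M. Théra: Stability of the solution set of non-coercive variational inequalities, Commun. Contemp. Math. 4 (2002) 145–160.

[3] G. Beer, R. Lucchetti: Convex optimization and the epi-distance topology, Trans. Amer. Math. Soc. 327 (1991) 795–813.

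[4] R. Deville, J. P. Revalski: Porosity of ill-posed problems, Proc. Amer. Math. Soc. 128 (2000) 1117–1124.

[5] P. G. Howlett, A. J. Zaslavski: A porosity result in convex minimization, Abstr. Appl. Anal. 2005(3) (2005) 319–326.

[6] A. Ioffe, R. E. Lucchetti: Generic well-posedness in minimization problems, Abstr. Appl. Anal. 2005(4) (2005) 343–360.

[7] R. C. James: Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[8] G. Köthe: Topological Vector Spaces II, Springer, New York, 1979.

[9] R. E. Megginson: An Introduction to Banach Space Theory, Springer, New York, 1998.

[10] P. Pérez-Aros, L. Thibault: Weak compactness of sublevel sets in complete locally convex spaces, J. Convex Anal. 26 (2019); arXiv:1801.07378.

[11] J. Saint Raymond: Weak compactness and variational characterization of the convexity, Mediterr. J. Math. 10 (2013) 927–940.

[12] H. H. Schaefer: Topological Vector Spaces, Springer, New York, 1971.

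[13] V. Šmulian: On the principle of inclusion in the space of the type (B), Mat. Sbornik 5(47) (1939) 317–328.
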